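# What CO-Optimal Transport computes on random data: from Gromov–Wasserstein to Procrustes–Wasserstein

Claude

*Autonomous unpublished manuscript*

**Summary of the contributions.** CO-Optimal Transport (COOT) couples the samples and the features of two data matrices at the same time. We determine which problem its feature coupling solves when the matrices are independent samples of size $n$ from two factor models.

- The COOT objective is uniformly close to that of a deterministic transport problem between the features. This problem depends on $n$, through the class of contractions $P$ with $\det(I-PP^\top)\ge n^{-2}$. The numbers of features enter the error only logarithmically (Theorem 2.1).
- For data with a flat spectrum of effective rank $r$, the feature coupling asymptotically solves the Gromov–Wasserstein problem between the two covariance matrices when $n\gg r\gg\log n$. For Gaussian data it solves a Procrustes–Wasserstein problem when $\log n\gg r$. Both thresholds are sharp in order, and the two regimes can give opposite matchings (Section 3).
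- From polynomially many unpaired samples of two isotropic Gaussian fields, with different kernels and resolutions, COOT recovers the pixel correspondence up to a symmetry of the square (Theorem 4.1).

## 1 Introduction

Chapter 5 of Vayer's thesis [1], based on [2], introduces COOT. Given two data matrices, it looks for a coupling of their rows and a coupling of their columns under which the entries agree as well as possible. In the first experiment of that chapter, MNIST and USPS images are presented as lists of pixel values with no positions attached. The datasets have different resolutions and share no image, yet the feature coupling turns out to be spatially coherent.

The usual consistency argument does not explain this. A few thousand points in high dimension are typically far, in Wasserstein distance, from the law that generated them, so the empirical problem need not resemble its population version. This suggests the following question.

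**Problem.** *Two datasets of $n$ samples are drawn independently. Which deterministic problem, if any, does the optimal feature coupling of COOT solve?*

**Related work.** COOT equals the Gromov–Wasserstein (GW) cost when it is applied to suitable pairwise similarity matrices [1, 2, 3]. That equality does not concern raw data, for which [1] presents the two methods as different. Continuous and robust versions of COOT are studied in [4, 5]. We know of no earlier description of its feature coupling on sampled high-dimensional data.

Our limit problem has the form of optimal transport with global invariances, due to Alvarez-Melis, Jegelka and Jaakkola [6]. In that framework the Frobenius ball gives GW (see also [1, Theorem 4.2.1]) and the spectral ball gives the Procrustes–Wasserstein problem [7]. There the class of transformations is a modelling choice, whereas here the sample size selects it.

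The determinant constraint is a bound on mutual information. Transport with such a constraint or penalty appears in [9, 10, 11], and our Lemma 6.2 is a one-shot form, uniform over all spectra, of the random coding argument in [12]. Assignment with independent Gaussian costs is treated in [8]. That pixel correlations reveal the layout of an image was observed experimentally in [13].

Section 2 presents the model and the limit problem. Section 3 describes its regimes and Section 4 treats images. All proofs are in Section 6.

## 2 COOT on random data

### 2.1 The model

We observe
$$x_i=m+Uz_i\in\mathbb R^d,\qquad x'_j=m'+U'z'_j\in\mathbb R^{d'},\qquad 1\le i,j\le n .$$
The latent vectors $z_i\in\mathbb R^p$ are identically distributed, and so are the $z'_j\in\mathbb R^p$. All their coordinates are independent and centred, with variance one. We consider two cases:

- **(G)** the coordinates are Gaussian, which covers every pair of Gaussian laws;
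- **(B)** the coordinates are bounded by a constant $K$.

Let $u_k,u'_l$ be the rows of $U,U'$, and let $\Sigma=UU^\top$ and $\Sigma'=U'U'^\top$. We normalize so that $|m_k|,|m'_l|,|u_k|,|u'_l|\le1$. The letters $C,c$ denote positive constants that may depend on $K$. Throughout, $n\ge3$.

The samples have uniform weights and the features have positive probability weights $v,v'$. With the square loss, COOT is
$$\min_{\pi^s,\ \pi}\ \sum_{i,j,k,l}(x_{ik}-x'_{jl})^2\,\pi^s_{ij}\,\pi_{kl},$$
where $\pi^s$ couples the samples and $\pi\in\Pi(v,v')$ couples the features. By expanding the square and applying Birkhoff's theorem, the optimal feature couplings are the maximizers of
$$F(\pi)=\max_{\sigma\in S_n}\frac1n\sum_i x_i^\top\pi\,x'_{\sigma(i)} .$$
We write $\hat\pi$ for any measurable choice of a maximizer.

To each feature coupling we attach the matrix $A_\pi=U^\top\pi U'=\sum_{k,l}\pi_{kl}\,u_k{u'_l}^{\top}$. Its nuclear norm satisfies $\|A_\pi\|_*\le1$. We set
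$$a=\max_\pi\|A_\pi\|_F,\qquad b=\max_\pi\|A_\pi\|_{\rm op},\qquad \bar a=a\sqrt{\log n},\qquad w=\sqrt{\frac{\log(ndd')}{n}} .$$
Finally, $b_0\le b$ is the largest Euclidean norm of a row or column of any $A_\pi$.

### 2.2 The limit problem

**Definition.** Let
$$\mathcal F_n=\{P\in\mathbb R^{p\times p}:\ \|P\|_{\rm op}\le1,\ \det(I-PP^\top)\ge n^{-2}\},\qquad N_n(A)=\max_{P\in\mathcal F_n}\langle A,P\rangle .$$

If $s_1\ge s_2\ge\dots$ are the singular values of $A$, von Neumann's trace inequality gives
$$N_n(A)=\max\Big\{\sum_ks_k\rho_k:\ \rho\in[0,1)^p,\ I(\rho)\le\log n\Big\},\qquad I(\rho)=-\frac12\sum_k\log(1-\rho_k^2).\tag{1}$$

**Theorem 2.1 (The problem solved by COOT).** *Suppose $w\le1$ and let $\varepsilon_n=\sqrt{\log\log n/\log n}$. Then*
$$\mathbb E\sup_\pi\big|F(\pi)-m^\top\pi m'-N_n(A_\pi)\big|\le C\Big(\varepsilon_n\max_\pi N_n(A_\pi)+\sqrt{\bar aw}+w+(a^2b_0\log^2n)^{1/3}\Big).$$
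*Under (G) the last term can be omitted.*

Hence, up to twice this error in expectation, $\hat\pi$ solves
$$\max_{\pi\in\Pi(v,v')}\ \max_{P\in\mathcal F_n}\ \sum_{k,l}\pi_{kl}\big(m_km'_l+\langle u_k,Pu'_l\rangle\big).$$
The constraint has a simple meaning. Choosing a partner among $n$ candidates creates at most $\log n$ nats of mutual information between matched samples, and (1) distributes this budget among the latent directions.

## 3 From Gromov–Wasserstein to Procrustes–Wasserstein

Let $D_v=\operatorname{diag}(v)$ and let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $D_v^{1/2}\Sigma D_v^{1/2}$. Define $\lambda'_i$ in the same way. By Cauchy–Schwarz, $T=D_v^{-1/2}\pi D_{v'}^{-1/2}$ is a contraction, and
$$A_\pi=(D_v^{1/2}U)^\top\,T\,(D_{v'}^{1/2}U'),\qquad\text{so that}\qquad b\le\sqrt{\lambda_1\lambda'_1}.\tag{2}$$
In the asymptotic statements below, the whole model may vary with $n$, except for $K$.

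### 3.1 The Gromov–Wasserstein regime

The GW loss between the covariance matrices is
$$J(\pi)=\sum_{k,k',l,l'}(\Sigma_{kk'}-\Sigma'_{ll'})^2\pi_{kl}\pi_{k'l'}=\text{const}-2\|A_\pi\|_F^2 .$$
Thus $J(\pi)-\min J=2(a^2-\|A_\pi\|_F^2)$, and $a^2$ is the scale on which suboptimality should be measured.

**Theorem 3.1 (COOT solves GW between the covariances).** *Assume (G) or (B), with $m=m'=0$. Suppose that $n\to\infty$ and*
$$\frac{a^2\,n\log n}{\log(ndd')}\to\infty,\qquad \frac{b^2\log n}{a^2}\to0.\tag{3}$$
*Then $\max F=(1+o_P(1))\,a\sqrt{2\log n}$ and $J(\hat\pi)-\min J=o_P(a^2)$.*

The number $r=a^{-2}$ is an effective rank. For identical covariances, unit variances and uniform weights, it equals $(\operatorname{tr}\Sigma)^2/\operatorname{tr}\Sigma^2$. When the spectrum is flat, so that $b\asymp1/r$, and $d,d'$ are polynomial in $n$, condition (3) reads $n\gg r\gg\log n$.

**Remark.** Condition (3) forces $\bar a\to0$. For uncentred data the same proof therefore gives $F(\pi)=m^\top\pi m'+o_P(1)$ uniformly in $\pi$. To leading order, COOT then sorts the features by their means.

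### 3.2 The Procrustes–Wasserstein regime

Under (G), replace the two samples by their laws. The cross-covariance of two standard Gaussian vectors is a contraction, and it can be any orthogonal matrix. So $F(\pi)$ becomes $m^\top\pi m'+\|A_\pi\|_*$, and the population version of COOT is
$$\min_\pi\ \min_{O\in\mathcal O(p)}\ \sum_{k,l}\pi_{kl}\big((m_k-m'_l)^2+|u_k-Ou'_l|^2\big).\tag{4}$$
This is a Procrustes–Wasserstein problem between the features.

**Proposition 3.2.** *Assume (G) and $n\to\infty$. Suppose that $\log(ndd')\log n=o(n)$ and that $\sum_{i>k}\lambda_i\to0$ for some positive integers $k=o(\log n)$. Then*
$$\sup_\pi\big|F(\pi)-m^\top\pi m'-\|A_\pi\|_*\big|\to0$$
*in probability. In particular, $\hat\pi$ is asymptotically optimal for (4).*

### 3.3 Can the thresholds be improved?

In both examples below the data are centred and Gaussian, the weights are uniform, $d=d'\to\infty$, and $r\asymp1/b\asymp d$. Limits are in probability.

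**Proposition 3.3 (Too few samples).** *In each dataset, let the features form $d/2$ independent pairs, with unit variances and correlation $1/2$ inside each pair. Then $\hat\pi$ is almost surely induced by a permutation. The fraction $\theta$ of pairs that it maps onto pairs satisfies*
$$\theta\to0\quad\text{if }\log d\ll n\ll d,\qquad\qquad\theta\to1\quad\text{if }n\gg d\gg\log n .$$

**Proposition 3.4 (Reversal of the matching).** *In each dataset, let $d/2$ features be twins, forming $d/4$ pairs of identical variables, and let the other $d/2$ be singles. Distinct pairs and singles are independent. Twins and singles have standard deviations $1/2$ and $1$ in the first dataset, and $1$ and $1/2$ in the second. The mass $\theta$ that $\hat\pi$ puts between features of different kinds satisfies*
$$\theta\to1\quad\text{if }n\gg d\gg\log n,\qquad\qquad\theta\to0\quad\text{if }\log n\gg d .$$

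In the second example COOT gives the same answer over the whole range from superlinear to subexponential sample sizes. That answer is the opposite of the one given by its population version.

## 4 Recovering the geometry of images

Let the pixels $y_k$ and $y'_l$ be the cell centres of an $M\times M$ grid and an $M'\times M'$ grid in $Q=[0,1]^2$, with uniform weights. Put $h=1/\min(M,M')$. The datasets are centred Gaussian fields with correlation length $\ell$:
$$\Sigma_{kk'}=\varphi(|y_k-y_{k'}|/\ell),\qquad\Sigma'_{ll'}=\psi(|y'_l-y'_{l'}|/\ell).$$
Here $\varphi,\psi:[0,\infty)\to(0,1]$ are fixed profiles of isotropic covariance kernels. We assume that they decrease strictly to zero and are Lipschitz, with derivatives $O((1+t)^{-4})$. They need not be equal: one may take $e^{-t}$ and $e^{-t^2}$.

Given a coupling, draw two independent matched pairs of pixels from it. Let $D$ be the distance between the two pixels of the first grid, and $D'$ the distance between their partners.

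**Theorem 4.1 (COOT recovers the pixel correspondence).** *Let $\ell\to0$, with $M,M'$ bounded by a fixed power of $n$.*

*(i) Suppose $h=o(\ell)$, $n\ell^2\to\infty$ and $\ell^2\log n\to0$. Then $\hat\pi$ is asymptotically a local isometry: for all $R,\epsilon>0$,*
$$(\hat\pi\otimes\hat\pi)\big(|D-D'|>\epsilon\ell\ \big|\ D\le R\ell\big)\to0\quad\text{in probability.}$$

*(ii) Suppose $h=o(\ell^2)$, $n\ell^6\to\infty$ and $\ell\log^4n\to0$. Then, with $g$ ranging over the eight symmetries of $Q$,*
$$\min_g\sum_{k,l}\hat\pi_{kl}\,|y'_l-g(y_k)|\to0\quad\text{in probability.}$$

In both cases $\max F\to0$. The matched images are thus almost uncorrelated, and the COOT cost is asymptotically that of the product couplings. The geometry is recovered from a vanishing correction to the cost.

## 5 Discussion and conclusion

On high-dimensional data the sample size acts on COOT as an information constraint, and this constraint determines how the features are compared. Over the range (3), COOT on centred raw data and GW on covariances are asymptotically the same problem. This gives a mechanism for the spatial coherence seen in [1], although handwritten digits are of course not an isotropic Gaussian field.

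Our results concern global optimizers and say nothing about the local solutions reached by block coordinate descent. We do not claim that the exponent $6$ in Theorem 4.1(ii) is optimal. Data with several classes, for which the sample coupling also carries information, are a natural next case.

## 6 Proofs of claims

**Memo (Known facts).** See [18] for (a)–(c) and for Bernstein's inequality.

- **(a)** Under (G) or (B), a convex $1$-Lipschitz function of the latent coordinates is sub-Gaussian around its mean, with constant $C$. Hence $N$ such functions satisfy $\mathbb E\max_i|f_i-\mathbb Ef_i|^2\le C\log(2N)$.
- **(b)** (Sudakov.) A compact set $S$ in Euclidean space contains a $\delta$-net of log-cardinality at most $C\delta^{-2}(\mathbb E\sup_{s\in S}\langle G,s\rangle)^2$, where $G$ is standard Gaussian.
- **(c)** If $\xi_1,\dots,\xi_N$ are centred quadratic forms in Gaussian variables with variances at most $1$, then $\mathbb E\max_i\xi_i^2\le C\log^2(2N)$.
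- **(d)** [17] A nonnegative $n\times n$ matrix whose marginals are at $\ell_1$-distances $e,e'$ from the uniform probability vector is within $\ell_1$-distance $2(e+e')$ of a coupling of the uniform weights.
- **(e)** [16] If $\Phi$ is the standard normal distribution function, then $\sum_{i_1,\dots,i_k}\big|\partial_{i_1\cdots i_k}\prod_{i=1}^n\Phi(t_i)\big|\le C_k(\log n)^{k/2}$ for all $t\in\mathbb R^n$.

Let $Z,Z'$ be the matrices with rows $z_i,z'_j$, and define
$$H(A)=\max_\sigma\frac1n\sum_i\langle z_i,Az'_{\sigma(i)}\rangle .$$

### 6.1 Proof of Theorem 2.1 – The limit problem

Let $\tilde x_i=x_i-m$ and $\tilde x'_j=x'_j-m'$. Expanding $F$ gives
$$|F(\pi)-m^\top\pi m'-H(A_\pi)|\le\Big\|\frac1n\sum_i\tilde x_i\Big\|_\infty+\Big\|\frac1n\sum_j\tilde x'_j\Big\|_\infty .$$
By (a), the right side has expectation at most $Cw$. The theorem then follows from the next three lemmas.

**Lemma 6.1 (Uniform concentration).** *If $w\le1$, then $\mathbb E\sup_\pi|H(A_\pi)-\mathbb EH(A_\pi)|\le C(\sqrt{\bar aw}+w)$.*

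*Proof.* **Step 1: the sample covariances.** Put $S=\Sigma+n^{-1}D_v^{-1}$, $L=U^\top S^{-1/2}$ and $\Lambda=\|ZL\|_{\rm op}/\sqrt n$. Then $\|L\|_{\rm op}\le1$ and $\|L\|_F^2\le n\operatorname{tr}(\Sigma D_v)\le n$.

For a unit vector $e\in\mathbb R^n$, the function $|e^\top ZL|$ is convex and $1$-Lipschitz in $Z$, with mean at most $\|L\|_F$. Applying (a) on a $\frac12$-net of the sphere with at most $5^n$ points gives $\mathbb E\Lambda^2\le C$.

By Jensen's inequality, $\|D_v^{-1/2}\pi U'\|_F^2\le\sum_{k,l}\pi_{kl}|u'_l|^2\le1$. So if $\Delta$ is a coupling or a difference of two couplings, and $A_\Delta=U^\top\Delta U'$, then
$$\frac1n\|ZA_\Delta\|_F^2\le\Lambda^2\|S^{1/2}\Delta U'\|_F^2\le\Lambda^2\Big(\|A_\Delta\|_F^2+\frac4n\Big).\tag{5}$$
The same bound holds for $Z'A_\Delta^\top$, with a variable $\Lambda'$ that depends only on $Z'$.

**Step 2: a net.** For a standard Gaussian matrix $G$,
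$$\mathbb E\max_\pi\langle G,A_\pi\rangle\le\mathbb E\max_{k,l}\langle u_k,Gu'_l\rangle\le\sqrt{2\log(dd')}.$$
By (b), the set $\{A_\pi\}$ has a Frobenius $\delta$-net $\mathcal N$ with $\log|\mathcal N|\le Cnw^2/\delta^2$.

Fix $A\in\mathcal N$. Given $Z'$, the function $H(A)$ is convex in $Z$. By (5), its Lipschitz constant is at most $\|Z'A^\top\|_F/n\le2\Lambda'(a+n^{-1/2})/\sqrt n$. Moreover, $\mathbb E[H(A)\mid Z']$ is convex in $Z'$, with Lipschitz constant at most $\mathbb E\|ZA\|_F/n\le a/\sqrt n$. Two applications of (a) give
$$\mathbb E\max_{A\in\mathcal N}|H(A)-\mathbb EH(A)|\le C(a+n^{-1/2})(w/\delta+n^{-1/2}).\tag{6}$$

**Step 3: oscillation.** Let $\mathcal D$ be the set of differences $\Delta$ of two couplings with $\|A_\Delta\|_F\le\delta$. Since $H$ is subadditive, it varies by at most $\max_\sigma T_\sigma$ between any $A_\pi$ and the nearest point of the net, where
$$T_\sigma=\sup_{\Delta\in\mathcal D}\frac1n\sum_i\langle z_i,A_\Delta z'_{\sigma(i)}\rangle .$$
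Given $Z$, the $T_\sigma$ are convex in $Z'$ and all have the same mean. By (5), their Lipschitz constants are at most $\Lambda(\delta+2n^{-1/2})/\sqrt n$. Bernstein's inequality gives
$$\mathbb ET_{\rm id}\le2\,\mathbb E\max_{k,l}\Big|\frac1n\sum_i\tilde x_{ik}\tilde x'_{il}\Big|\le Cw .$$
Applying (a) to the $n!$ permutations, we get $\mathbb E\max_\sigma T_\sigma\le C(w+\delta\sqrt{\log n})$. This also bounds the oscillation of $\mathbb EH$. Add (6) and choose $\delta^2=(a+n^{-1/2})w/\sqrt{\log n}$. ∎

**Lemma 6.2 (The Gaussian value).** *Under (G), every matrix $A$ satisfies*
$$(1-C\varepsilon_n)N_n(A)\le\mathbb EH(A)\le N_n(A).$$

*Proof.* By rotational invariance we may assume $A=\operatorname{diag}(s_k)$.

**Upper bound.** Let $\sigma$ be optimal, let $i$ be an independent uniform index, and put $(\xi,\xi')=(z_i,z'_{\sigma(i)})$. Both $\xi$ and $\xi'$ have the standard Gaussian law $\gamma$. For every Borel set $B$,
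$$\mathbb P((\xi,\xi')\in B)\le\frac1n\sum_{i,j}\mathbb P((z_i,z'_j)\in B)=n\,(\gamma\otimes\gamma)(B).$$
So the mutual information of $\xi$ and $\xi'$ is at most $\log n$.

Let $\rho_k=\mathbb E\xi_k\xi'_k$. Differential entropy is subadditive over the pairs $(\xi_k,\xi'_k)$, and Gaussian laws maximize it at fixed covariance. The mutual information is therefore at least $I(\rho)$. By (1), $\mathbb EH(A)=\sum_ks_k\rho_k\le N_n(A)$.

**Lower bound.** Since $\mathbb EH(A)\ge0$, we may assume that $n$ is large. We use two elementary facts. First, $I(t\rho)\le t^2I(\rho)$ for $t\in[0,1]$. Second, $\|A\|_F\le2N_n(A)$, because $A/(2\|A\|_F)\in\mathcal F_n$.

Put $u=4\sqrt{\log n\log\log n}$ and $t=(1-2u/\log n)^{1/2}\ge1-8\varepsilon_n$. Let $\rho$ be $t$ times a maximizer in (1), so that $I(\rho)\le\log n-2u$. Let $\gamma_\rho$ be the coupling of $\gamma$ with itself whose coordinate pairs are independent Gaussians with correlations $\rho_k$. Let $f$ be its density with respect to $\gamma\otimes\gamma$.

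Diagonalizing each pair shows that, under $\gamma_\rho$,
$$\log f=I(\rho)+\frac12\sum_k\rho_k(\zeta_k^2-\zeta_k'^2),$$
with independent standard normal $\zeta_k,\zeta'_k$. Hence $\mathbb E_{\gamma_\rho}e^{\lambda(\log f-I(\rho))}=e^{I(\lambda\rho)}\le e^{\lambda^2\log n}$ for $\lambda\in[0,1]$. Taking $\lambda=u/(2\log n)$ gives
$$\tau:=\gamma_\rho(f>ne^{-u})\le e^{-u^2/(4\log n)}=(\log n)^{-4}.$$

Let $f_0=f\,\mathbf 1\{f\le ne^{-u}\}$, $P_{ij}=f_0(z_i,z'_j)/n^2$ and $c_{ij}=\langle z_i,Az'_j\rangle$. Under $\gamma_\rho$, the cost has mean $tN_n(A)$ and variance at most $2\|A\|_F^2$. By Cauchy–Schwarz,
$$\mathbb E\sum_{i,j}P_{ij}c_{ij}\ge(t-C\sqrt\tau)N_n(A).$$

It remains to correct the marginals of $P$. Given $z_i$, the variable $n\sum_jP_{ij}$ has a conditional mean in $[0,1]$, whose expectation is $1-\tau$. Its conditional variance is at most $e^{-u}$. Therefore
$$\mathbb E\Big(n\sum_jP_{ij}-1\Big)^2\le\tau+e^{-u}\le2(\log n)^{-4},$$
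and likewise for the columns. By (d), there is a coupling $\tilde P$ with $\mathbb E\|\tilde P-P\|_1^2\le C(\log n)^{-4}$. By (c), $\mathbb E\max c_{ij}^2\le C\|A\|_F^2\log^2n$. Replacing $P$ by $\tilde P$ thus loses at most $CN_n(A)/\log n$ in expectation. Since $H(A)\ge\sum\tilde P_{ij}c_{ij}$, the bound follows. ∎

**Lemma 6.3 (Universality).** *For every $\pi$, the values of $\mathbb EH(A_\pi)$ under (B) and under (G) differ by at most $C(a^2b_0\log^2n)^{1/3}$.*

*Proof.* We use the interpolation method of [14]. Write $A=A_\pi$ and
$$H_\beta=\frac1{\beta n}\log\sum_\sigma\exp\Big(\beta\sum_i\langle z_i,Az'_{\sigma(i)}\rangle\Big),\qquad 0\le H_\beta-H\le\frac{\log n}\beta .$$
Replace $Z$ by $\sqrt t\,Z+\sqrt{1-t}\,G$, with $G$ standard Gaussian. Let $\langle\cdot\rangle$ denote the corresponding Gibbs average over $\sigma$.

Fix an entry $\xi=Z_{ik}$. Let $q(x)$ be the second derivative of $H_\beta$ in the entry $(i,k)$, evaluated when $\xi=x$. Let $\xi^*$ be an independent variable with the zero-bias law of $\xi$ [15]. This law has density $\mathbb E[\xi\mathbf 1_{\xi>x}]$ on $[-K,K]$ and satisfies $\mathbb E\,\xi f(\xi)=\mathbb Ef'(\xi^*)$. Together with Gaussian integration by parts, this shows that the entry contributes $\frac12\mathbb E[q(\xi^*)-q(\xi)]$ to $\frac d{dt}\mathbb EH_\beta$.

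Put $Y=(Az'_{\sigma(i)})_k$. The third derivative of $H_\beta$ is $\beta^2/n$ times the third Gibbs cumulant of $Y$, so
$$|q'(x)|\le8\beta^2n^{-1}\langle|Y|^3\rangle_x .$$
Increasing $x$ tilts the Gibbs measure exponentially in $Y$. Hence $\langle Y_+^3\rangle_x$ is nondecreasing in $x$ and $\langle Y_-^3\rangle_x$ is nonincreasing. This has two consequences.

- For $x$ between $\xi$ and $\xi^*$, we have $\langle|Y|^3\rangle_x\le\langle|Y|^3\rangle_\xi+\langle|Y|^3\rangle_{\xi^*}$.
- The density of $\xi^*$ is at most $K\min\{\mathbb P(\xi>x),\mathbb P(\xi\le x)\}$, so both tails of $\xi^*$ are at most $2K^2$ times those of $\xi$. Hence $\mathbb E\langle|Y|^3\rangle_{\xi^*}\le2K^2\,\mathbb E\langle|Y|^3\rangle_\xi$.

The contribution of the entry is therefore at most $C\beta^2n^{-1}\mathbb E\langle|Y|^3\rangle$ in absolute value. Summing over $(i,k)$ and using that $\sigma$ is a permutation,
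$$\Big|\frac d{dt}\mathbb EH_\beta\Big|\le\frac{C\beta^2}n\sum_{j,k}\mathbb E|(Az'_j)_k|^3\le C\beta^2a^2b_0 .$$
Repeat the argument for $Z'$ and optimize over $\beta$. ∎

### 6.2 Proofs of Theorem 3.1 and Proposition 3.2 – The two regimes

*Proof of Theorem 3.1.* We claim that
$$\sqrt{2\log n}\,\|A\|_F-2\|A\|_{\rm op}\log n\ \le\ N_n(A)\ \le\ \sqrt{2\log n}\,\|A\|_F.\tag{7}$$
The upper bound follows from $I(\rho)\ge|\rho|^2/2$. For the lower bound, take $\rho=\lambda s$ with $\lambda^2=2\log n/(|s|^2+2s_1^2\log n)$. Then $I(\rho)\le|\rho|^2/(2(1-\rho_1^2))=\log n$, and we conclude with $x^2/\sqrt{x^2+y^2}\ge x-y$.

Put $\eta=b\sqrt{\log n}/a$. Condition (3) says that $w=o(\bar a)$ and $\eta\to0$. Since $\|A\|_F^2\le\|A\|_{\rm op}\|A\|_*$, we have $a^2\le b$. So $\bar a\le\eta\to0$, and $w\le1$ eventually. Also,
$$b\log n=\bar a\eta,\qquad(a^2b_0\log^2n)^{1/3}\le\bar a\eta^{1/3}.$$
Theorem 2.1 and (7) now give $\sup_\pi\big|F(\pi)-\sqrt{2\log n}\,\|A_\pi\|_F\big|=o_P(\bar a)$, which implies both claims. ∎

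*Proof of Proposition 3.2.* In (2), truncate $D_v^{1/2}U$ to rank $k$. Since $\|D_{v'}^{1/2}U'\|_F\le1$, this shows that $\sum_{i>k}s_i(A_\pi)\le(\sum_{i>k}\lambda_i)^{1/2}$. In (1), take $\rho_i=(1-n^{-2/k})^{1/2}$ for $i\le k$ and $\rho_i=0$ otherwise. We obtain
$$0\le\|A_\pi\|_*-N_n(A_\pi)\le n^{-2/k}+\Big(\sum_{i>k}\lambda_i\Big)^{1/2}\to0 .$$
The error in Theorem 2.1 also tends to zero, because $\bar aw\le w\sqrt{\log n}\to0$. ∎

### 6.3 Proofs of Propositions 3.3 and 3.4 – Sharpness

*Proof of Proposition 3.3.* For permutations $\sigma$ of the samples and $\tau$ of the features, let
$$S(\sigma,\tau)=\frac1{nd}\sum_{i,k}x_{ik}x'_{\sigma(i)\tau(k)}.$$
These are distinct polynomials in data that have a density. So the bilinear problem almost surely has a unique maximizer, which is a pair of permutations.

We have $\|A_\tau\|_F^2=(1+\theta(\tau)/4)/d$. By convexity $a^2=5/(4d)$, and by (2) $b\le3/(2d)$. The second claim now follows from Theorem 3.1.

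Suppose $\log d\ll n\ll d$, and put $t=\sqrt{2\log d/n}\to0$. Take $\sigma={\rm id}$. Match the first members of the pairs optimally, and do the same for the second members. Each half is an assignment between two sets of $d/2$ independent standard Gaussian vectors of $\mathbb R^n$. Lemma 6.2, with sample size $d/2$ and matrix $I_n/n$, gives
$$\mathbb E\max S\ge(1-o(1))\sqrt{1-(d/2)^{-2/n}}=(1-o(1))\,t.\tag{8}$$

On the other hand, uniformly in $(\sigma,\tau)$,
$$\log\mathbb Ee^{ndtS(\sigma,\tau)}=-\frac n2\sum_k\log\big(1-d^2t^2s_k(A_\tau)^2\big)=\big(1+\theta(\tau)/4+o(1)\big)\,d\log d .$$
At most $2^dd^{\,d(1-\theta/2)}$ permutations $\tau$ have $\theta(\tau)=\theta$, and $n!=e^{o(d\log d)}$. Hence
$$\mathbb E\sum_{\sigma,\tau}\exp\Big(ndtS(\sigma,\tau)+\frac{\theta(\tau)}4d\log d\Big)\le e^{(2+o(1))d\log d}.$$
Keep only the optimal pair and apply Jensen's inequality:
$$ndt\,\mathbb E\max S+\frac{d\log d}4\,\mathbb E\theta\le(2+o(1))\,d\log d .$$
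By (8), the first term is at least $(2-o(1))d\log d$. So $\mathbb E\theta\to0$. ∎

*Proof of Proposition 3.4.* Use one latent coordinate for each pair of twins and one for each single. A permutation sends $\theta d/2$ twins to singles, and as many singles to twins. Summing $\Sigma_{kk'}\Sigma'_{\tau(k)\tau(k')}$ over $k,k'$ gives
$$d\,\|A_\pi\|_F^2\le\tfrac38(1-\theta)+\tfrac{17}{32}\theta,\tag{9}$$
with equality when $\theta=1$.

Next, bound the nuclear norm of $dA_\pi$ by the sum of its column norms. Consider a pair of twins of the second dataset, $j$ of whose members are matched to singles. For $j=0,1,2$, its column has norm at most $1,\sqrt5/2,\sqrt2$ respectively, hence at most $1+j(\sqrt2-1)/2$. The column of a single has norm $1/2$ if it is matched to a single, and $1/4$ otherwise. Summing,
$$\|A_\pi\|_*\le\tfrac12-\tfrac{3-2\sqrt2}8\,\theta,\tag{10}$$
with equality when pairs are mapped onto pairs.

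The left sides of (9) and (10) are convex in $\pi$ and $\theta$ is linear, so both inequalities hold for all couplings. Also $b\le2/d$. The first claim follows from Theorem 3.1 and (9). The second follows from Proposition 3.2, with $k=d$, and (10). ∎

### 6.4 Proof of Theorem 4.1 – The pixel correspondence

Cutting an image into a few pieces and rearranging them changes $\|A_\pi\|_F$ by a relative amount of order $\ell$ only. Part (ii) therefore needs more precision than Theorem 2.1 provides.

Let $W$ be an $n\times n$ standard Gaussian matrix and let $\kappa_n=\mathbb E\max_\sigma\frac1n\sum_iW_{i\sigma(i)}$. The greedy assignment shows that $\kappa_n\ge c\sqrt{\log n}$.

**Lemma 6.4 (Second-order estimate).** *Under (G), every $A\ne0$ satisfies*
$$\big|\mathbb EH(A)-\kappa_n\|A\|_F\big|\le C(\log n)^{9/2}\,\|A\|_{\rm op}^2/\|A\|_F .$$

*Proof.* For $\mu\in\mathbb R^n$, let $g_\tau(\mu)=\mathbb E\max_i(\mu_i+\tau G_i)$. We first show that, for $k\le4$,
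$$\sum_{i_1,\dots,i_k}|\partial_{i_1\cdots i_k}g_\tau|\le C\tau^{1-k}(\log n)^{(k+1)/2}.\tag{11}$$
By scaling we may take $\tau=1$. We have $g_1(\mu)=\int_{\mathbb R}\big(\mathbf 1_{x>0}-\prod_i\Phi(x-\mu_i)\big)dx$. Each $k$-th derivative of the product is at most $Ce^{-(x-\max\mu_i)^2/4}$ in absolute value. Use (e) where $|x-\max\mu_i|\le C\sqrt{\log n}$, and sum the $n^k$ individual bounds elsewhere. This gives (11).

Normalize $\|A\|_F=1$ and put $\eta=\|A\|_{\rm op}$. Replace the columns of $W$ by those of $ZAZ'^\top$, one at a time. It suffices to show that each replacement changes the expected unnormalized assignment value by at most $C\eta^2(\log n)^{9/2}$.

At step $j$ this value is $\max_i(\mu_i+\xi_i)$. Here $\xi$ is column $j$, and $\mu_i$ is the optimal value after deleting row $i$ and column $j$. Condition on $Z$ and on the other columns. Before the replacement, $\xi\sim\mathcal N(0,I)$. After it, $\xi\sim\mathcal N(0,I+E)$, where $E=ZAA^\top Z^\top-I$.

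Let $\Psi(t)$ be the conditional expected value when the covariance is $I+tE=(1-t)I+t(I+E)$. Differentiating a Gaussian expectation in its covariance and using (11) with $\tau=\sqrt{1-t}$, we get
$$\Psi'(0)=\frac12\sum_{i,i'}E_{ii'}\,\partial_{ii'}g_1(\mu),\qquad|\Psi''(t)|\le C\max_{i,i'}|E_{ii'}|^2\,(\log n)^{5/2}(1-t)^{-3/2}.$$
The entries of $E$ are centred quadratic forms with variance at most $2\eta^2$. By (c) and Taylor's formula with remainder $\int_0^1(1-t)\Psi''(t)\,dt$,
$$\mathbb E|\Psi(1)-\Psi(0)-\Psi'(0)|\le C\eta^2(\log n)^{9/2}.$$

For the linear term, Gaussian integration by parts in $z_i$ gives, whether or not $i=i'$,
$$\mathbb E\big[E_{ii'}\,\partial_{ii'}g_1(\mu)\big]=\mathbb E\sum_k\partial_{ii'k}g_1(\mu)\,\langle AA^\top z_{i'},\nabla_{z_i}\mu_k\rangle .$$
Each assignment uses at most one entry of row $i$. The inner product is therefore bounded in absolute value by $\max_{i',l}|\langle z_{i'},AA^\top Az'_l\rangle|$. Since $\|AA^\top A\|_F\le\eta^2$, fact (c) bounds the expectation of this maximum by $C\eta^2\log n$. With (11) for $k=3$, we obtain $|\mathbb E\Psi'(0)|\le C\eta^2\log^3n$. ∎

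*Proof of Theorem 4.1.* Constants may now depend on $\varphi$, $\psi$ and the exponent bounding $M,M'$.

**Step 1: passing to the continuum.** For a coupling $\gamma$ of Lebesgue measure on $Q$ with itself, define $D,D'$ under $\gamma\otimes\gamma$ as before, and let
$$V(\gamma)=\mathbb E\,\varphi(D/\ell)\psi(D'/\ell).$$
The variables $D$ and $D'$ have the same law. The identity coupling has value $V_0\asymp\ell^2$.

Moving the points to their cell centres changes $\varphi(D/\ell)$ by at most $C(h/\ell)(1+D/\ell)^{-4}$, whose mean is $O(h\ell)$. The same holds for $\psi$. So if $\pi$ is the discretization of $\gamma$,
$$\big|V(\gamma)-\|A_\pi\|_F^2\big|\le Ch\ell.\tag{12}$$

**Step 2: the deficit controls local distortion.** This step is a quantitative form of the bound by distance distributions in [19]. Let $\nu=-d\varphi$ and $\nu'=-d\psi$, which are atomless measures with full support on $[0,\infty)$. Then
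$$V_0-V(\gamma)=\iint\Big[\mathbb P\big(D\le\ell\min(t,t')\big)-\mathbb P(D\le\ell t,\ D'\le\ell t')\Big]\,d\nu(t)\,d\nu'(t').$$
For $t<t'$ the integrand is $\mathbb P(D\le\ell t,\ D'>\ell t')$. For $t'<t$ it is $\mathbb P(D'\le\ell t',\ D>\ell t)$. In particular $V(\gamma)\le V_0$.

Every interval of length $\epsilon/2$ in $[0,R+\epsilon]$ has $\nu$-mass and $\nu'$-mass bounded below. By Fubini's theorem,
$$\mathbb P\big(\min(D,D')\le R\ell,\ |D-D'|>\epsilon\ell\big)\le C_{R,\epsilon}\,\big(V_0-V(\gamma)\big).\tag{13}$$

By (12), $a^2=V_0+O(h\ell)\asymp\ell^2$. Bounding $\lambda_1$ and $\lambda_1'$ by weighted row sums in (2) gives $b\le C\ell^2$. Let $\hat\gamma$ be obtained by spreading $\hat\pi$ uniformly over products of cells. Then
$$V_0-V(\hat\gamma)\le a^2-\|A_{\hat\pi}\|_F^2+Ch\ell.\tag{14}$$
Under the assumptions of (i), condition (3) holds, so the right side is $o_P(\ell^2)$. Since $\mathbb P(D\le R\ell)\asymp\ell^2$ and $h=o(\ell)$, inequality (13) proves (i).

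**Step 3: a smaller deficit.** The assumptions of (ii) imply those of (i), so $\|A_{\hat\pi}\|_F\ge a/2$ with probability tending to one. Compare $\hat\pi$ with a coupling that attains $a$, using Lemmas 6.1 and 6.4, and divide by $\kappa_n$. Since $w\le C\sqrt{\log n/n}$, this gives
$$a-\|A_{\hat\pi}\|_F=O_P\big(\ell^{1/2}n^{-1/4}+n^{-1/2}+\ell^3\log^4n\big)=o_P(\ell^2).$$
By (14), $V_0-V(\hat\gamma)=o_P(\ell^3)$. Passing to almost surely convergent subsequences, it suffices to treat deterministic couplings $\gamma$ with deficit $o(\ell^3)$.

**Step 4: from local to global.** Let $N=\lceil1/\ell\rceil$. Draw $Y_0,Y_N$ independently and uniformly in $Q$, and put $Y_i=Y_0+\frac iN(Y_N-Y_0)$. Given these points, draw $Y'_i\sim\gamma(\cdot\mid Y_i)$ independently.

The linear map $(Y_0,Y_N)\mapsto(Y_i,Y_{i+1})$ has determinant $N^{-2}$. So the law of two consecutive matched pairs is at most $N^2\,\gamma\otimes\gamma$. Also $|Y_{i+1}-Y_i|\le2\ell$. By (13) and a union bound, outside an event of probability $N^3\,o(\ell^3)=o(1)$ we have
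$$|Y'_{i+1}-Y'_i|\le|Y_{i+1}-Y_i|+\epsilon\ell\qquad\text{for all }i.$$
The two end pairs have law $\gamma\otimes\gamma$. Summing over $i$ gives $\mathbb P(D'>D+2\epsilon)\to0$ for every $\epsilon>0$. Since $D$ and $D'$ are bounded and have the same mean, $\mathbb E|D-D'|\to0$.

Every weak limit of the couplings $\gamma$ therefore preserves distances on its support. Its marginals have full support, so it is induced by an isometry of $Q$ onto itself. Compactness and $h\to0$ give (ii). ∎
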